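# A Free Lunch From Three Coupled Random Feature Models: Optimal Scaling Laws and the Minimal Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruben et al. (2025) showed that an ensemble of independently drawn random-feature ridge models cannot beat one optimally tuned model of the same total size. We determine how far their scaling laws can be improved when the members' draws are dependent. Each member keeps its Gaussian feature distribution and is fitted separately, with the same data and ridge, and the predictions are averaged uniformly.

We construct a coupling of three members, using no labels, under which their off-diagonal errors on all kernel modes above the ridge cancel exactly with high probability. For every spectrum and target, the ensemble then tracks kernel ridge regression once its width exceeds a constant multiple of the degrees of freedom. With capacity exponent $\alpha$, source exponent $r$ and $M$ total features, the risk improves from the single-model rate $M^{-2\alpha\min(r,1/2)}$ to $M^{-2\alpha\min(r,1)}$. No coupling of any number of members has a better width-limited rate. Three is the smallest ensemble size that always attains it: for $1/2<r\le1$, every label-blind pair loses a polynomial factor when $\alpha^2(2r-1)^2>\alpha+1$.

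## 1. Introduction

A budget of $M$ random features can be spent on one model or divided among $K$ models of width $N=M/K$. Ruben et al. (2025) studied this choice for random-feature ridge regression (RFRR) under a Gaussian feature model. Their "no free lunch" theorem says that the deterministic equivalent of the ridge-optimized risk is smallest at $K=1$. For $N\sim M^\ell$ and $K\sim M^{1-\ell}$, they derived a width-limited scaling law $M^{-s}$ with

$$
s=\min\Big\{2\alpha\ell\min(r,1),\ \ 1-\ell+2\alpha\ell\min(r,\tfrac12)\Big\}. \tag{1}
$$

The first term comes from bias and the second from variance over the features.

When $r>1/2$, the variance of a single model is polynomially larger than its squared bias. This seems a favorable setting for an ensemble. Independent averaging, however, only divides the variance by $K$, and widening the model does better. The question is whether this limitation comes from averaging separately fitted models, or only from drawing them independently.

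We show that it comes from independence. We leave the distribution and training of every member unchanged and choose only their joint law. Three members can then cancel each other's leading errors exactly (Theorem 3.1), which gives a finite-sample comparison with kernel ridge regression (Theorem 3.2). The best scaling law over all couplings is eq. 1 with its variance term deleted (Corollary 4.2), so the exponent can double. Two members already beat a single model (Proposition 5.1), but they cannot always reach this optimum (Theorem 5.2). All bounds concern the actual expected risk and use no deterministic equivalents.

## 2. Preliminaries

### 2.1 Random Features and Couplings

**The Gaussian model.** Let $\Lambda=\operatorname{diag}(\eta_1\ge\eta_2\ge\cdots>0)$ be the summable eigenspectrum of the limiting kernel. An input is represented by $\theta(x)=\Lambda^{1/2}\phi(x)$, where the $\phi_t(x)$ are independent standard normals. The target is $f_*=\sum_tf_t\phi_t$ with $f\in\ell^2$. We observe $P$ independent examples with labels $y_p=f_*(x_p)+\epsilon_p$, where $\epsilon_p\sim\mathcal N(0,\sigma_\epsilon^2)$.

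**RFRR ensembles.** Member $k$ has features $Z^k\theta(x)$, where $Z^k$ is an $N\times\infty$ matrix of independent standard normals. Its weights minimize

$$
\frac1P\sum_p\big(y_p-w^\top Z^k\theta(x_p)\big)^2+\lambda N\|w\|^2 .
$$

The ridge parameter of Ruben et al. is $P\lambda$ in this normalization. Put $\Sigma=\frac1P\sum_p\theta(x_p)\theta(x_p)^\top$ and $g=\frac1P\sum_py_p\theta(x_p)$. The member predicts

$$
\hat f^k(x)=\theta(x)^\top T^kg,\qquad T^k=Z^{k\top}\big(Z^k\Sigma Z^{k\top}+\lambda NI\big)^{-1}Z^k. \tag{2}
$$

The ensemble predicts $\hat f_{\rm ens}=\frac1K\sum_k\hat f^k$. Kernel ridge regression predicts $\hat f_\infty(x)=\theta(x)^\top(\Sigma+\lambda)^{-1}g$. The width-limited case $P=\infty$ means $\Sigma=\Lambda$ and $g=\Lambda^{1/2}f$.

**Couplings.** A *coupling* is a conditional law of $(Z^1,\dots,Z^K)$ given the data, under which every $Z^k$ is standard Gaussian. Each member, viewed alone, is therefore an ordinary RFRR model whose features are independent of the data. A coupling is *label-blind* if it depends on neither the labels nor the target. It may depend on the kernel, the ridge and the training inputs.

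**Test risk.** We write $E_g=\mathbb E\|\hat f_{\rm ens}-f_*\|_{L^2}^2$ for the excess risk, averaged over data and features.

### 2.2 Degrees of Freedom and Power Laws

Define

$$
\operatorname{Df}_1(\lambda)=\sum_t\frac{\eta_t}{\eta_t+\lambda},\qquad
\mathcal B(\lambda)=\sum_tf_t^2\Big(\frac{\lambda}{\eta_t+\lambda}\Big)^2 .
$$

The *source and capacity conditions* are $\eta_t\asymp t^{-\alpha}$ and $f_t^2\asymp t^{-1-2\alpha r}$, with $\alpha>1$ and $r>0$. As $\lambda\to0$, they give $\operatorname{Df}_1(\lambda)\asymp\lambda^{-1/\alpha}$ and $\mathcal B(\lambda)\asymp\lambda^{2\min(r,1)}$. At $r=1$, the latter has an extra factor $\log(1/\lambda)$.

Constants $c,C>0$ are universal in Section 3. Where power laws are assumed, they may depend on $\alpha$, $r$ and the constants in those conditions.

## 3. Three Members Cancel Each Other Exactly

In an eigenbasis of $\Sigma$, kernel ridge regression is diagonal. The matrix $T^k$ also has random off-diagonal entries, which leak the signal in one mode into all the others. For a smooth target, leakage from the top modes dominates the risk. A suitable coupling removes it.

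**Theorem 3.1 (Exact cancellation).** *Let $\Sigma=\operatorname{diag}(\mu_1\ge\mu_2\ge\cdots\ge0)$ have finite trace, let $\lambda>0$, and suppose*

$$N\ge C\Big(1+\sum_t\frac{\mu_t}{\mu_t+\lambda}\Big).$$

*There is a coupling of three standard Gaussian matrices, depending only on $(\Sigma,\lambda,N)$, such that with probability at least $1-C(1+\mu_1/\lambda)^2e^{-cN}$,*

$$
T^1_{st}+T^2_{st}+T^3_{st}=0\qquad\text{for all }s\ne t\text{ with }\max(\mu_s,\mu_t)\ge\lambda. \tag{3}
$$

The entries in eq. 3 are nonlinear functions of the features, and infinitely many cancel at once. The theorem makes no assumption on how the data were generated.

The proof, in Appendix B, reveals the features gradually along Brownian paths. The conditional expectation of each member's leakage is then a martingale. If the three martingales have comparable increment covariances, their increments can be correlated so as to sum to zero. The main difficulty is to keep the covariances comparable across a spectrum with infinitely many scales. We do this by revealing weaker modes later, with all modes finishing together.

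**Theorem 3.2 (Three members track the kernel predictor).** *Let $\lambda>0$, $d=1+\operatorname{Df}_1(\lambda)$ and $\min(N,P)\ge Cd$, where $P=\infty$ is allowed. There is a label-blind coupling of three members such that, for every target and noise level,*

$$
\mathbb E\|\hat f_{\rm ens}-\hat f_\infty\|_{L^2}^2\le C\,\frac dN\Big(\mathcal B(\lambda)+\frac{\sigma_\epsilon^2d}{P}\Big)+\mathrm{rem}, \tag{4}
$$

$$
E_g\le C\Big(\mathcal B(\lambda)+\frac{\sigma_\epsilon^2d}{P}\Big)+\mathrm{rem}. \tag{5}
$$

*Here $\mathrm{rem}=C(1+\operatorname{tr}\Lambda/\lambda)^2(\|f\|^2+\sigma_\epsilon^2)\,e^{-c\min(N,P)}$.*

The proof is in Appendix C.

**Remark 3.3.** The bound in eq. 4 is relative. At $P=\infty$, the kernel predictor has risk $\mathcal B(\lambda)$. Apart from the exponential remainder, the ensemble matches this risk within a factor $1+O(\sqrt{d/N})$, however smooth the target is.

## 4. A Free Lunch From Coupled Ensembles

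We first record two lower bounds. They are finite-size forms of familiar expected-projection estimates, and are proved in Appendix D.

**Proposition 4.1 (Limits on width).**

*(i) At $P=\infty$, every coupling of any number of members, with any ridge $\lambda\ge0$, satisfies $E_g\ge\mathcal B(\max\{\lambda,\eta_{2N+2}\})$. This includes couplings that know the target.*

*(ii) At any $P$, every predictor in the span of $M$ independent Gaussian features has expected excess risk at least*

$$\sum_tf_t^2\,\frac{\eta_{2M+2}}{\eta_t+\eta_{2M+2}}.$$

Part (ii) covers a single model of width $M$ with any ridge. It also covers every independent ensemble of total size $M$. Under the source and capacity conditions, it gives risk at least $cM^{-2\alpha\min(r,1/2)}$.

**Corollary 4.2 (The optimal scaling law over all couplings).** *Assume the source and capacity conditions. Let $P=\infty$ and let $K$ be a multiple of three. Uniformly in $K$,*

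$$
\inf_{\text{couplings},\ \lambda}E_g\asymp N^{-2\alpha\min(r,1)},
$$

*with an extra factor $\log N$ at $r=1$. A label-blind coupling attains this rate. The best exponent at growth exponent $\ell$ is therefore*

$$
s=2\alpha\ell\min(r,1). \tag{6}
$$

*Proof.* The lower bound is Proposition 4.1(i). For the upper bound, apply Theorem 3.2 with $\lambda=C_0N^{-\alpha}$ for a large constant $C_0$, and use $K/3$ copies of the triple. ∎

**Remark 4.3.** For every $r>1/2$, three coupled members of width $M/3$ beat the best single RFRR model of width $M$ by a polynomial factor. For $r>1$, their risk is $O(M^{-2\alpha})$ against $\Omega(M^{-\alpha})$. With noiseless labels, eq. 5 gives this separation whenever $P\ge N$.

**Remark 4.4.** With noisy labels and $1/2<r<1$, take $\lambda=P^{-\alpha/(1+2\alpha r)}$. The triple reaches the kernel rate $P^{-2\alpha r/(1+2\alpha r)}$ of Caponnetto and De Vito (2007) using $O(P^{1/(1+2\alpha r)})$ features. By Proposition 4.1(ii), independent features require $\Omega(P^{2r/(1+2\alpha r)})$.

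**Remark 4.5.** The coupling must use some information about the kernel or the inputs. Suppose the stacked $M\times\infty$ feature matrix has a law invariant under all rotations of finitely many columns. Such a matrix has the form $G^{1/2}Z_0$, with $Z_0$ standard Gaussian and $G$ an independent random positive semidefinite matrix (Dawid, 1978). Its features lie in the span of those of $Z_0$, so Proposition 4.1(ii) applies.

## 5. Two Members Help, But Do Not Always Suffice

Throughout this section, assume the source and capacity conditions with $1/2<r\le1$, and let $P=\infty$. Write $\gamma=\alpha(2r-1)$. A single model has exponent at most $\alpha$, while three members attain $\alpha+\gamma=2\alpha r$.

An explicit pair obtains part of this gain.

**Proposition 5.1 (Mirrored pairs).** *Obtain $Z^2$ from $Z^1$ by negating its first $\lceil N^{(\alpha+1)/(\alpha+1+\gamma)}\rceil$ columns. Take $\lambda=C_0N^{-\alpha}$ for a large constant $C_0$. Then*

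$$
E_g\le CN^{-\alpha-\gamma(\alpha+1)/(\alpha+1+\gamma)} .
$$

In general, no pair obtains all of it.

**Theorem 5.2 (Three members are necessary).** *Suppose $\gamma^2>\alpha+1$, and fix $\Lambda$ and the magnitudes $|f_t|$. There is $\varepsilon>0$ such that the following holds for all large $N$. For every ridge $\lambda\ge0$ and every coupling of two members, some choice of signs of the $f_t$ gives*

$$
E_g\ge N^{-2\alpha r+\varepsilon}.
$$

Both proofs are in Appendix E.

**Remark 5.3.** At $r=1$, the hypothesis is $\alpha>(1+\sqrt5)/2$. For example, take $\alpha=2$ and $r=1$. A single model has exponent at most $2$, and a mirrored pair attains $3.2$. Every label-blind pair stays strictly below $4$, which a triple attains.

**Remark 5.4.** The obstruction is a parity constraint. To cancel, two members must have nearly opposite residuals on each leading mode. Negating two residuals preserves their inner product. That inner product is correlated with the leakage between the two modes, which the pair also needs to reverse.

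## 6. Discussion

These results are consistent with the theorem of Ruben et al., whose risk formula uses independence to divide the variance by $K$. They show that this hypothesis cannot be dropped, and eq. 6 gives the full improvement available when it is.

Infinite independent ensembles are known to behave like kernel or ridge predictors (Thanei et al., 2017; Patil and LeJeune, 2024; Dern et al., 2025). Theorem 3.2 obtains comparable behavior from three members. Feature requirements for independent sampling were studied by Rudi and Rosasco (2017) and sharpened by Defilippis et al. (2024). Remark 4.4 goes polynomially below the requirement for independent Gaussian features.

Dependence among the features of one model has been used to improve kernel approximation (Yu et al., 2016; Reid et al., 2024). Eguchi (2026) reweights features to cancel task-relevant errors. Nyström methods reach kernel rates with few data-dependent features (Rudi et al., 2015). These approaches alter the individual model. Here its distribution is fixed, and the cancellation occurs after each member has solved its own regression.

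The construction draws on antithetic sampling (Hammersley and Morton, 1956) and on couplings with a constant sum, known as joint mixability (Knott and Smith, 2006; Wang and Wang, 2016). Lemma B.1 is an elementary Gaussian instance of the latter. Correlated Brownian motions are used in a related way in work on Ehrhard's inequality (van Handel, 2018), and sums of a few dependent Gaussians are studied by Song (2026). Our contribution to this method is the choice of coordinates and revelation schedule that makes it work for a random resolvent, uniformly in dimension.

There are several limitations. The coupling uses the eigendecomposition of $\Sigma$, and we claim no saving in training time. The single-model baseline has independent features, so our lower bound does not cover a model fitted jointly on the coupled features. Gaussianity is used exactly, and we do not claim that the results transfer to ReLU features. There is no gain in exponent for $r\le1/2$, which includes the image tasks fitted by Ruben et al. Finally, the exact optimal exponent for two members remains open.

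## 7. Conclusion

Changing only the dependence between members removes the variance term from the scaling law of Gaussian RFRR ensembles. The remaining bias term cannot be improved by any coupling. Three members always attain it, and two label-blind members sometimes cannot.

## Appendix A. Concentration and Resolvent Identities

We use standard Gaussian concentration, Poincaré and singular value inequalities, together with the following facts.

**(F1)** Let $\hat S$ be the sample covariance of $n$ independent $\mathcal N(0,S)$ vectors in a Hilbert space, with $\|S\|\le1$. If $0<\varepsilon<1$ and $n\ge C\varepsilon^{-2}(1+\operatorname{tr}S)$, then $\Pr(\|\hat S-S\|>\varepsilon)\le e^{-c\varepsilon^2n}$ (Koltchinskii and Lounici, 2017).

**(F2)** If $G$ is standard Gaussian with $h$ rows and $\|S\|\le1$, then $\mathbb E\|GS^{1/2}\|\le\sqrt h+\sqrt{\operatorname{tr}S}$. This is the Gaussian Chevet inequality (Vershynin, 2018).

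**(F3)** Let $X$ be $N\times h$ standard Gaussian and $G$ fixed and symmetric. With probability at least $1-2e^{-h}$,

$$\|X^\top GX-(\operatorname{tr}G)I\|\le C(\sqrt h\|G\|_F+h\|G\|).$$

This is the Hanson–Wright inequality applied on a net (Vershynin, 2018).

Consider one member in an eigenbasis of $\Sigma$, and let $z_t$ be the columns of $Z$. Put

$$
A=\sum_t\mu_tz_tz_t^\top+\lambda NI,\qquad S=\Sigma(\Sigma+\lambda)^{-1},\qquad R=I-\Sigma^{1/2}T\Sigma^{1/2}.
$$

Then $T_{st}=z_s^\top A^{-1}z_t$ and $0\preceq R\preceq I$. At $P=\infty$, the member's residual is $Rf$. For $\lambda>0$, the Woodbury identity gives

$$
R=(I-S)^{1/2}Q(I-S)^{1/2},\qquad Q=(I+E)^{-1},\qquad E=\tfrac1NS^{1/2}Z^\top ZS^{1/2}-S. \tag{A.1}
$$

A subscript $-t$ on $A$ will mean that term $t$ is omitted. Put $q_t=z_t^\top A_{-t}^{-1}z_t$ and $\xi_{st}=z_s^\top A_{-s,-t}^{-1}z_t$. The Sherman–Morrison formula gives

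$$
T_{tt}=\frac{q_t}{1+\mu_tq_t},\qquad R_{tt}=\frac1{1+\mu_tq_t}. \tag{A.2}
$$

Applying it twice, and using $z_t^\top A_{-s,-t}^{-1}z_t\ge q_t$, gives for $s\neq t$

$$
|T_{st}|\le R_{ss}R_{tt}|\xi_{st}|,\qquad \mathbb E\xi_{st}^2=\mathbb E\operatorname{tr}A_{-s,-t}^{-2}\le\frac1{\lambda^2N}. \tag{A.3}
$$

By eq. A.1, $R_{tt}\le2(1-S_t)$ for all $t$ on the event $\{\|E\|\le1/2\}$.

Negating $z_s$ preserves $A$ and negates $T_{st}$ for every $t\ne s$. Hence the entries $T_{st}$, $s<t$, are centered and uncorrelated. This remains true after multiplication by the indicator of $\{\|E\|\le1/2\}$.

## Appendix B. Proof of Theorem 3.1

**Lemma B.1.** *Let $G_1,G_2,G_3$ be positive semidefinite matrices, each at most the sum of the other two. There are random vectors $v_k\sim\mathcal N(0,G_k)$ with $v_1+v_2+v_3=0$.*

*Proof.* For each pair $\{k,l\}$, with remaining index $m$, independently draw $a_{kl}\sim\mathcal N(0,\frac12(G_k+G_l-G_m))$. Take $v_1=a_{12}-a_{13}$, $v_2=a_{23}-a_{12}$ and $v_3=a_{13}-a_{23}$. ∎

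Until Section B.4, assume that there are finitely many columns and that every $\mu_t$ is positive. Let

$$h=\#\{t:S_t\ge1/2\}\le2\operatorname{tr}S,\qquad \varkappa=1+\mu_1/\lambda.$$

We may assume $h\ge1$, since otherwise eq. 3 is empty.

### B.1 Coordinates in Which the Leakage Is Nearly Linear

Apply Gram–Schmidt to the first $h$ columns. This is the Bartlett decomposition. It shows that $Z$ has the law of $OB$, where $O$ is an independent Haar orthogonal matrix and $B$ has independent entries as follows:

- $B_{tt}\sim\chi_{N-t+1}$ for $t\le h$;
- $B_{it}=0$ for $t\le h$ and $i>t$;
- all other entries, which we call *free*, are standard normal.

The matrix $T$ does not depend on $O$, so it suffices to couple three copies of $B$. All three will share the same $\chi$ entries.

Put $Y=BS^{1/2}/\sqrt N$, so that $E=Y^\top Y-S$. Let $\mathcal I$ be the set of free positions, and let

$$\mathcal J=\{(t,s):t\le h,\ s>t\}\subset\mathcal I.$$

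With the $\chi$ entries fixed, define a function of the free entries of $Y$ by

$$
\Phi:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal J},\qquad \Phi_{ts}=-Q_{ts}/\sqrt{S_t}.
$$

By eq. A.1, $T_{ts}$ is a deterministic multiple of $\Phi_{ts}$. Our goal is thus $\sum_k\Phi(Y^k)=0$. Let $L:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal J}$ be the coordinate projection. Both spaces carry their Euclidean norms.

**Lemma B.2.**

*(a) There is an event $\mathcal G$, with $\Pr(\mathcal G^c)\le Ce^{-cN}$, on which $\|D\Phi-L\|\le1/12$.*

*(b) Everywhere, $\|D\Phi-L\|\le4\varkappa^2$. The second derivative is bounded uniformly in $Y$.*

*(c) Each $\Phi_{ts}$ is odd under a sign change of free entries lying only in columns $s,s+1,\dots$.*

*Proof.* (a) Let $Y_{\rm top}$ be $Y$ with all rows after the first $h$ set to zero. Let $Y_0$ have entries $\sqrt{S_t}$ at $(t,t)$ for $t\le h$, and zeros elsewhere. For a small universal $\varepsilon$, define

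$$
\mathcal G=\{\|E\|\le\varepsilon,\ \|Y_{\rm top}-Y_0\|\le\varepsilon\}.
$$

Fact F1 controls the first condition. The free part of $Y_{\rm top}$ is a matrix $GS^{1/2}/\sqrt N$ with $h$ rows and some entries deleted. By Jensen's inequality and F2, its expected norm is at most $(\sqrt h+\sqrt{\operatorname{tr}S})/\sqrt N$. That norm is $N^{-1/2}$-Lipschitz in $G$. Gaussian concentration and tail bounds for the $h$ chi variables now give $\Pr(\mathcal G^c)\le Ce^{-cN}$.

Differentiate in a direction $V$ supported on $\mathcal I$:

$$\dot E=Y^\top V+V^\top Y,\qquad \dot Q=-Q\dot EQ.$$

On $\mathcal G$ we have $\|Y\|\le2$ and $\|Q-I\|\le2\varepsilon$. Hence $\|\dot Q+\dot E\|_F\le C\varepsilon\|V\|_F$.

The first $h$ columns of both $Y$ and $V$ vanish below row $h$. The first $h$ rows of $\dot E$ therefore equal those of $Y_{\rm top}^\top V+V^\top Y_{\rm top}$. Replacing $Y_{\rm top}$ by $Y_0$ costs at most $2\varepsilon\|V\|_F$. For $(t,s)\in\mathcal J$, triangularity gives

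$$(Y_0^\top V+V^\top Y_0)_{ts}=\sqrt{S_t}\,V_{ts}.$$

Since $S_t\ge1/2$, we obtain $\|D\Phi-L\|\le C\varepsilon\le1/12$.

(b) We have $Q^{-1}=I-S+Y^\top Y$, so $\|Q\|\le\varkappa$ and $\|YQ^{1/2}\|\le1$. Thus $\|Q^{1/2}\dot EQ^{1/2}\|_F\le2\sqrt\varkappa\|V\|_F$. This gives $\|D\Phi\|\le2\sqrt2\,\varkappa^{3/2}$. It also bounds $\ddot Q=2Q\dot EQ\dot EQ-2QV^\top VQ$.

(c) If $s>h$, negate column $s$. If $s\le h$, negate both column $s$ and row $s$, which leaves the $\chi$ entry fixed. Either operation negates $Q_{ts}$ and changes only free entries in columns $s,s+1,\dots$. ∎

### B.2 Revealing Weaker Modes Later

Let $(X_\tau)_{0\le\tau\le1}$ be a process in $\mathbb R^{\mathcal I}$ with independent coordinates. A coordinate in column $s$ stays at zero until time $1-S_s$. It then follows a Brownian motion with variance rate $1/N$. Thus $X_1$ has the law of the free entries of $Y$. Conditional on the $\chi$ entries, set

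$$
m(\tau,x)=\mathbb E\,\Phi(x+X_1-X_\tau),\qquad J(\tau,x)=\mathbb E\,D\Phi(x+X_1-X_\tau).
$$

Lemma B.2(c) gives $m(0,0)=0$.

Fix a grid $0=\tau_0<\dots<\tau_n=1$ containing all starting times $1-S_s$. Column $s$ is *active* in step $i$ if $1-S_s\le\tau_i$. An input or output coordinate is active when its column is. Let $J_i$ be $J(\tau_i,X_{\tau_i})$ restricted to active inputs.

If column $s$ is inactive, so are all later columns. Lemma B.2(c) then gives $m_{ts}(\tau_i,x)=0$ for every $x$ supported on active columns. Hence the rows of $J_i$ belonging to inactive outputs vanish.

On active inputs and outputs, $L$ has orthonormal rows. Let $\Pi_i$ project onto the active outputs. It follows that

$$
\|J(\tau_i,X_{\tau_i})-L\|\le\tfrac16
\quad\Longrightarrow\quad
\tfrac{25}{36}\Pi_i\preceq J_iJ_i^\top\preceq\tfrac{49}{36}\Pi_i . \tag{B.1}
$$

Since $49\le25+25$, any three matrices satisfying the conclusion meet the hypothesis of Lemma B.1.

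Call a path *regular* if the premise of eq. B.1 holds at every step. By Lemma B.2,

$$
\|J(\tau_i,X_{\tau_i})-L\|\le\tfrac1{12}+4\varkappa^2\Pr(\mathcal G^c\mid\chi,X_{\tau_0},\dots,X_{\tau_i}).
$$

The conditional probability is a nonnegative martingale. By Doob's maximal inequality, a path is irregular with probability at most $48\varkappa^2\Pr(\mathcal G^c)$.

### B.3 Coupling the Increments

We build three copies of $X$ on the grid. Write $\delta_i^k$ for their increments and $\Delta_i=\tau_{i+1}-\tau_i$.

Suppose all three satisfy the premise of eq. B.1 at step $i$. Use Lemma B.1 to draw vectors

$$v_k\sim\mathcal N\big(0,\tfrac{\Delta_i}{N}J_i^kJ_i^{k\top}\big),\qquad v_1+v_2+v_3=0.$$

Then draw $\delta_i^k$ from its prescribed Gaussian law, conditioned on $J_i^k\delta_i^k=v_k$. If some member fails the premise, draw the three increments independently.

In both cases, each increment has its prescribed law conditional on the joint past. Each path therefore has the correct marginal law and is independent of $\chi$.

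Define the martingale differences

$$
e_i^k=m(\tau_{i+1},X^k_{\tau_{i+1}})-m(\tau_i,X^k_{\tau_i})-J_i^k\delta_i^k .
$$

As a function of $\delta_i^k$, the first term has mean $m(\tau_i,X^k_{\tau_i})$, mean derivative $J_i^k$, and bounded second derivative. Two applications of the Gaussian Poincaré inequality give $\mathbb E\|e_i^k\|^2\le C_\Phi\Delta_i^2$. The constant $C_\Phi$ may depend on the dimensions and on $\varkappa$, but not on the grid. Thus $\sum_ie_i^k\to0$ in $L^2$ as the mesh tends to zero.

When all three paths are regular, the linear terms cancel at every step, and

$$
\sum_k\Phi(X_1^k)=\sum_k\sum_ie_i^k .
$$

Consequently, for every $a>0$, there is a coupling under which all sums in eq. 3 have magnitude at most $a$ with probability at least $1-C\varkappa^2e^{-cN}-a$.

### B.4 Exact Cancellation and General Spectra

For a general spectrum, keep the first $n\ge h$ columns and use eigenvalues $\mu_t+\lambda/n^2$. This increases $\operatorname{tr}S$ and $\varkappa$ by at most one. The resulting entries $T^{(n)}_{st}(Z)$ converge almost surely to $T_{st}(Z)$.

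Apply Section B.3 with $a=1/n$ and fill in the remaining columns independently. Call the resulting coupling $\pi_n$. Its failure probability is at most $p+1/n$, where $p=C\varkappa^2e^{-cN}$. The marginals of $\pi_n$ are fixed, so a subsequence converges weakly in the product topology to a coupling $\pi$.

Let $F$ be a finite vector of the entries appearing in eq. 3, and use the maximum norm. For $a>0$, choose a continuous $\tilde F$ with $\Pr(|F-\tilde F|>a)<a$ under the Gaussian marginal. For large $n$,

$$\pi_n\Big(\Big|\sum_k\tilde F(Z^k)\Big|\le7a\Big)\ge1-p-7a.$$

The event is closed, so the same bound holds under $\pi$. Hence $\pi(|\sum_kF(Z^k)|\le10a)\ge1-p-10a$. Let $a\to0$, and then increase the finite set of entries. This proves eq. 3 with probability at least $1-p$. ∎

## Appendix C. Proof of Theorem 3.2

Write $\|v\|_G^2=v^\top Gv$ and $\mathcal K=\mathcal B(\lambda)+\sigma_\epsilon^2d/P$. Let $\mathcal A$ be the event

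$$
\tfrac12(\Lambda+\lambda)\preceq\Sigma+\lambda\preceq\tfrac32(\Lambda+\lambda),\qquad \operatorname{tr}[(\Lambda+\lambda)^{-1}\Sigma]\le2d .
$$

By F1 and Bernstein's inequality, $\Pr(\mathcal A^c)\le Ce^{-cP}$. At $P=\infty$, the event always holds. On $\mathcal A$ we have $\operatorname{tr}S\le4d$ and $\varkappa\le\frac32(1+\eta_1/\lambda)$.

On $\mathcal A$, apply Theorem 3.1 in an eigenbasis of $\Sigma$. Otherwise draw the members independently. The conclusion of that theorem is a Borel condition on the spectrum and the coupling, so the choice can be made measurably by the Jankov–von Neumann selection theorem.

In any orthonormal basis, the series defining the features converge almost surely in $L^2$, because $\operatorname{tr}\Lambda<\infty$. The coordinate bounds below pass to these series by Fatou's lemma.

**Distance to the kernel predictor.** Condition on data in $\mathcal A$. Put

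$$u=(\Sigma+\lambda)^{-1}g,\qquad \mathcal W=\lambda^2\sum_t\frac{u_t^2}{\mu_t+\lambda}.$$

Let $\mathcal S$ be the event that eq. 3 holds and $\|E^k\|\le1/2$ for all three members. On $\mathcal S$, the coefficient vector of $\hat f_{\rm ens}-\hat f_\infty$ is $\frac13\sum_k(a^k+b^k)$, where

$$
a_t=\Big(T_{tt}-\frac1{\mu_t+\lambda}\Big)g_t,\qquad
b_s=\mathbf 1_{s>h}\sum_{t>h,\ t\ne s}T_{st}g_t .
$$

By convexity, it suffices to bound these two vectors for one member.

By eq. A.2, $a_t=u_tR_{tt}(\lambda q_t-1)$. Using $\Lambda\preceq2(\Sigma+\lambda)$, we obtain on $\mathcal S$

$$
\|a\|_\Lambda^2\le8\sum_t\frac{\lambda^2u_t^2}{\mu_t+\lambda}(\lambda q_t-1)^2 .
$$

Put $G=\lambda NA_{-t}^{-1}\preceq I$. Given $G$, the variable $\lambda q_t$ has mean $\operatorname{tr}G/N$ and variance at most $2/N$. Removing the first $h$ terms from $A_{-t}$ changes $\operatorname{tr}G$ by at most $h$. Together with $1-(1+x)^{-1}\le x$, this gives

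$$\mathbb E\operatorname{tr}(I-G)\le h+\sum_{s>h}\mu_s/\lambda\le2\operatorname{tr}S.$$

Since $0\le\operatorname{tr}(I-G)/N\le1$, we get $\mathbb E(\lambda q_t-1)^2\le(2+2\operatorname{tr}S)/N$. Therefore $\mathbb E[\|a\|_\Lambda^2\mathbf 1_{\mathcal S}]\le C(d/N)\mathcal W$.

For $b$, uncorrelatedness and eq. A.3 give, for every $v$,

$$
\mathbb E\langle v,b\rangle^2=\sum_{h<s<t}\mathbb ET_{st}^2\,(v_sg_t+v_tg_s)^2\le\frac{2\|v_{>h}\|^2\|g_{>h}\|^2}{\lambda^2N}.
$$

The projection $\Pi_{>h}$ onto coordinates after $h$ satisfies $\Pi_{>h}\preceq2\lambda(\Sigma+\lambda)^{-1}\preceq4\lambda(\Lambda+\lambda)^{-1}$. Hence $\operatorname{tr}(\Pi_{>h}\Lambda)\le4\lambda d$. Also $\|g_{>h}\|^2\le8\lambda\mathcal W$. Thus $\mathbb E\|b\|_\Lambda^2\le64(d/N)\mathcal W$, and

$$
\mathbb E\big[\|\hat f_{\rm ens}-\hat f_\infty\|_{L^2}^2\mathbf 1_{\mathcal S}\mid\text{data}\big]\le C\frac dN\mathcal W. \tag{C.1}
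$$

**Averaging over the data.** Let $u_\lambda=(\Lambda+\lambda)^{-1}\Lambda^{1/2}f$, whose predictor has excess risk $\mathcal B(\lambda)$. Then $u-u_\lambda=(\Sigma+\lambda)^{-1}\zeta$, where $\zeta$ is the centered sample mean of $\theta(x)(y-\theta(x)^\top u_\lambda)$. Gaussian fourth moments give

$$
\mathbb E\|\zeta\|^2_{(\Lambda+\lambda)^{-1}}\le\frac{3d}P\big(\mathcal B(\lambda)+\sigma_\epsilon^2\big)\le3\mathcal K .
$$

On $\mathcal A$,

$$
\|u-u_\lambda\|_{\Lambda+\lambda}\le2\|\zeta\|_{(\Lambda+\lambda)^{-1}},\qquad
\mathcal W\le4\mathcal B(\lambda)+4\|u-u_\lambda\|^2_{\Lambda+\lambda}.
$$

So both $\mathbb E[\mathcal W\mathbf 1_{\mathcal A}]$ and $\mathbb E[\|\hat f_\infty-f_*\|_{L^2}^2\mathbf 1_{\mathcal A}]$ are at most $C\mathcal K$. With eq. C.1, this gives the main terms of eqs. 4 and 5.

**The exceptional event.** Let $\overline{y^2}$ be the mean squared label. Comparing each ridge objective with its value at zero gives

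$$
\|\hat f^k\|_{L^2}^2\le\overline{y^2}\,\frac{\operatorname{tr}(Z^k\Lambda Z^{k\top})}{\lambda N},\qquad
\|\hat f_\infty\|_{L^2}^2\le\overline{y^2}\,\frac{\eta_1}\lambda .
$$

The complement of $\mathcal A\cap\mathcal S$ has probability at most $C(1+\eta_1/\lambda)^2e^{-c\min(N,P)}$. By Cauchy–Schwarz, it contributes at most $\mathrm{rem}$. ∎

## Appendix D. Proof of Proposition 4.1

Take $\Sigma=\Lambda$. The matrix $A_{-t}$ dominates $\lambda NI$. It also dominates $\eta_{2N+2}$ times an $N\times N$ Wishart matrix with $2N+1$ degrees of freedom, whose inverse has expected trace one. Hence $\mathbb Eq_t\le1/\kappa$, where $\kappa=\max\{\lambda,\eta_{2N+2}\}$.

By sign symmetry, $\mathbb ER$ is diagonal. By eq. A.2 and Jensen's inequality,

$$\mathbb ER_{tt}\ge\frac{\kappa}{\eta_t+\kappa}.$$

Every coupling has mean residual $(\mathbb ER)f$, so $E_g\ge\|(\mathbb ER)f\|^2\ge\mathcal B(\kappa)$. This proves (i).

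For (ii), take $N=M$ and $\lambda=0$. Then $R$ projects onto the orthogonal complement of the feature span. The expected squared distance from $f$ to that span is $\sum_tf_t^2\,\mathbb ER_{tt}$. ∎

## Appendix E. Proofs for Two Members

### E.1 Proof of Proposition 5.1

Let $h$ be the number of negated columns. The average $\frac12(R^1+R^2)$ is $R^1$ with its entries between $\{t\le h\}$ and $\{t>h\}$ deleted.

By F1, the event $\mathcal G_0=\{\|E\|\le1/2\}$ fails with probability at most $e^{-cN}$. Its complement contributes at most $\|f\|^2e^{-cN}$ to the risk. On $\mathcal G_0$, the diagonal part of the residual has squared norm at most $4\mathcal B(\lambda)$.

Write $\rho_t=1-S_t\le\lambda/\eta_t$. By eq. A.3, for $s\ne t$,

$$\mathbb E[R_{st}^2\mathbf 1_{\mathcal G_0}]\le16S_sS_t\rho_s\rho_t/N.$$

These entries are uncorrelated, so the off-diagonal parts contribute at most

$$
\frac CN\Big(\sum_{s\le h}\rho_s\sum_{t\le h}f_t^2\rho_t+\sum_{s>h}S_s\sum_{t>h}f_t^2\rho_t\Big)
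\le C\big(N^{-2\alpha-1}h^{\alpha+1}+N^{-\alpha}h^{-\gamma}\big).
$$

The stated choice of $h$ balances these terms, and $\mathcal B(\lambda)$ is of smaller order. ∎

### E.2 Proof of Theorem 5.2

Write $a\lessapprox b$ for $a\le N^{o(1)}b$. Bounds on random quantities in this section hold with probability tending to one. Let $e_t$ be the coordinate vectors.

Suppose the theorem fails. Along a sequence $N\to\infty$, there are then ridges and couplings with $E_g\lessapprox N^{-2\alpha r}$ for all sign choices. Proposition 4.1(i) forces $\lambda\lessapprox N^{-\alpha}$. Put $U=R^1+R^2$. Averaging over independent uniform signs gives

$$\sum_tf_t^2\,\mathbb E\|Ue_t\|^2\lessapprox N^{-2\alpha r}.$$

Let $h=\lfloor N^{\alpha/(1+2\alpha r)}\rfloor$ and $\delta=\sqrt{h/N}$. Both $1/h$ and $\delta$ are polynomially small. Define the index sets $\mathsf B=(h,2h]$ and $\mathsf H=\{1\}\cup\mathsf B$, and let $\mathsf F$ be the complement of $\mathsf H$. Markov's inequality gives

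$$
\|Ue_1\|\lessapprox N^{-\alpha r},\qquad \|U_{\cdot\,\mathsf B}\|_F\lessapprox N^{\alpha/2-\alpha r}. \tag{E.1}
$$

For each member, define two vectors in $\mathbb R^{\mathsf B}$:

$$
p=\sqrt{\eta_1}\,\Lambda_{\mathsf B}^{1/2}R_{\mathsf B1},\qquad
q=\sqrt{\eta_1}\,\Lambda_{\mathsf B}^{1/2}R_{\mathsf{BF}}R_{\mathsf F1}.
$$

We first show that these vectors are positively correlated. We then show that a successful pair must reverse $p$ while preserving $q$.

**One member.** Put

$$
A_0=\sum_{s\in\mathsf F}\eta_sz_sz_s^\top+\lambda NI,\quad \Omega=I-\lambda NA_0^{-1},\quad \tau=\operatorname{tr}A_0^{-1},\quad \omega=\operatorname{tr}(A_0^{-1}\Omega)/\tau .
$$

The terms $N<s\le10N$ give $A_0-\lambda NI\succeq cN^{1-\alpha}I$. The terms $s>N/2$ have expected total trace $O(N^{2-\alpha})$, and the remaining terms have total rank at most $N/2$. So at least $N/4$ eigenvalues of $A_0$ are $\lessapprox N^{1-\alpha}$. Consequently,

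$$
\|A_0^{-1}\|\le CN^{\alpha-1},\quad \tau=N^{\alpha+o(1)},\quad \operatorname{tr}A_0^{-2}=N^{2\alpha-1+o(1)},\quad N^{-o(1)}\le\omega\le1. \tag{E.2}
$$

Let $X$ consist of the columns of $Z$ in $\mathsf H$. It is independent of $A_0$. Define $E_1$ and $E_2$ by

$$X^\top A_0^{-1}X=\tau(I+E_1),\qquad X^\top A_0^{-1}\Omega X=\tau(\omega I+E_2).$$

Fact F3 gives $\|E_1\|,\|E_2\|\lessapprox\delta$. Set $G=(I+E_1+\Lambda_{\mathsf H}^{-1}/\tau)^{-1}$. The Woodbury identity gives $A^{-1}X=\tau^{-1}A_0^{-1}XG\Lambda_{\mathsf H}^{-1}$, and hence

$$
\Lambda_{\mathsf H}^{1/2}R_{\mathsf{HH}}\Lambda_{\mathsf H}^{1/2}=\frac G\tau,\qquad
\Lambda_{\mathsf H}^{1/2}R_{\mathsf{HF}}R_{\mathsf{FH}}\Lambda_{\mathsf H}^{1/2}=\frac{G(\omega I+E_2)G}\tau . \tag{E.3}
$$

Since $\|\Lambda_{\mathsf H}^{-1}\|/\tau\lessapprox\delta^{2\alpha}\le\delta^2$, we have $\|G-I+E_1\|\lessapprox\delta^2$. Thus, up to errors of norm $\lessapprox\delta^2$,

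$$
\tau p=-(E_1)_{\mathsf B1},\qquad \tau q=(E_2-2\omega E_1)_{\mathsf B1}.
$$

The inner product of the two right-hand sides is

$$
\sum_{t\in\mathsf B}(z_t^\top D_1z_1)(z_t^\top D_2z_1),\qquad D_1=A_0^{-1}/\tau,\quad D_2=D_1(2\omega I-\Omega). \tag{E.4}
$$

As functions of an eigenvalue of $A_0$, the matrix $A_0^{-1}$ decreases and $\Omega$ is nondecreasing. Chebyshev's sum inequality, weighted by the eigenvalues of $D_1$, gives $\operatorname{tr}(A_0^{-2}\Omega)\le\omega\operatorname{tr}A_0^{-2}$. Given $A_0$, the mean of eq. E.4 is therefore

$$
h\operatorname{tr}(D_1D_2)\ge h\omega\,\tau^{-2}\operatorname{tr}A_0^{-2}\ge\delta^2N^{-o(1)}.
$$

We also have $\|D_i\|\lessapprox1/N$. Conditioning on $z_1$ bounds the variance of eq. E.4 by $N^{o(1)}(hN^{-2}+h^2N^{-3})\lessapprox\delta^4/h$. Its fluctuations are thus negligible relative to its mean. The errors in $\tau p$ and $\tau q$ change the inner product by $\lessapprox\delta^3$, which is also negligible.

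With $\nu=N^{-\alpha}\delta$, we conclude that

$$
\|p\|,\|q\|\lessapprox\nu,\qquad \langle p,q\rangle\ge\nu^2N^{-o(1)},\qquad \|R_{\mathsf F1}\|\lessapprox N^{-\alpha/2}. \tag{E.5}
$$

The last bound follows from eq. E.3.

**Two members.** Whatever the coupling, a union bound gives eq. E.1 together with eq. E.5 for both members. By eq. E.1,

$$\|p^1+p^2\|\lessapprox h^{-\alpha/2}N^{-\alpha r}.$$

Moreover,

$$
q^1-q^2=\sqrt{\eta_1}\,\Lambda_{\mathsf B}^{1/2}\big(U_{\mathsf{BF}}R^1_{\mathsf F1}-R^2_{\mathsf{BF}}U_{\mathsf F1}\big).
$$

Each residual operator has norm at most one. Equations E.1 and E.5 therefore give $\|q^1-q^2\|\lessapprox h^{-\alpha/2}N^{-\alpha r}$ as well. It follows that

$$
\nu^2\lessapprox\langle p^1,q^1\rangle+\langle p^2,q^2\rangle
=\langle p^1+p^2,q^1\rangle+\langle p^2,q^2-q^1\rangle
\lessapprox\nu\,h^{-\alpha/2}N^{-\alpha r}.
$$

Dividing by $\nu$ and squaring gives $h^{\alpha+1}\lessapprox N^{\alpha+1-\gamma}$. Since $h\asymp N^{\alpha/(\alpha+1+\gamma)}$, this requires

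$$
\alpha(\alpha+1)\le(\alpha+1-\gamma)(\alpha+1+\gamma).
$$

Equivalently, $\gamma^2\le\alpha+1$, contrary to the hypothesis. ∎
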